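\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P_+}

\begin{document}

\title{Unconstrained Optimal Control for the Mean-Field Kuramoto Model: Regularity of All Minimizers for Smooth Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\footnotetext[1]{MSC: 35Q93, 49N60, 49K20, 35K55, 92B25.}
\footnotetext[2]{Keywords: Mean field control, Kuramoto model, regularity of minimizers, supercritical drift, gauge transformation.}

\begin{abstract}
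We study the tracking problem for the diffusive mean-field Kuramoto equation in which both the angular velocity and the coupling strength are controlled, and the controls are penalized only in $L^2$. This norm is supercritical, and states of finite cost can form Dirac masses. For a smooth target and a bounded initial density, we prove that a minimizer exists and that every minimizer is bounded, is smooth for all positive times including the final one, and solves the optimality system classically. No smallness of the data or of the time horizon is assumed. As a consequence, for initial densities in $W^{1,r}$ with $r>2$, the Sobolev constraint under which Chen, Wang and Zhidkova derived the problem from the Liouville equation is inactive once its radius is large. The proof combines a scale-critical $L^1$ estimate for the optimal drift, a gauge transformation which yields maximum principles, and a verification argument for distributional solutions.
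\end{abstract}

\section{Introduction}

Populations of coupled oscillators, such as pacemaker cells, lasers or generators in a power grid, can lock to a common rhythm. The standard mathematical description of this effect is the model of Kuramoto \cite{Kuramoto},
\begin{align*}
\dot\theta_i=\Omega_i+\frac KN\sum_{j=1}^N\sin(\theta_j-\theta_i),\qquad \theta_i\in S^1:=\mathbb R/2\pi\mathbb Z,
\end{align*}
with natural frequencies $\Omega_i$ and coupling strength $K$; see \cite{Acebron} for a review. For large $N$ one follows the density of the phases instead of the individual oscillators. Steering this density at the lowest cost is a mean-field optimal control problem in the spirit of \cite{FS}. \\

We are concerned with the problem posed by Sinigaglia, Braghin and Berman \cite{SBB}. The density $q$ solves
\begin{align}\label{pde}
\partial_tq-D\partial_\theta^2q+\partial_\theta\big(q(u_1+u_2w[q])\big)=0\quad\text{in }Q:=(0,T)\times S^1,\qquad q(0)=q_0,
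\end{align}
where
\begin{itemize}
\item $w[q](t,\theta)=\int_{S^1}\sin(\theta'-\theta-\alpha)q(t,\theta')\,d\theta'$ is the interaction field, with $\alpha\in\mathbb R$,
\item $D>0$ measures the noise,
\item the controls $u_1(t,\theta)$ and $u_2(t,\theta)$ act on the angular velocity and on the coupling.
\end{itemize}
Given a target $z$ and weights $\alpha_r,\alpha_t,\beta_1,\beta_2>0$, one minimizes
\begin{align}\label{cost}
\cJ(q,u_1,u_2)=\frac{\alpha_r}2\iint_Q(q-z)^2+\frac{\alpha_t}2\int_{S^1}(q(T)-z(T))^2+\frac12\iint_Q(\beta_1u_1^2+\beta_2u_2^2).
\end{align}
In \cite{SBB}, first-order conditions are obtained by the Lagrangian method and used for numerical optimization. \\

The rigorous analysis was started by Chen, Wang and Zhidkova \cite{CWZ}, who restrict the controls to a ball
\begin{align*}
\mathcal U_M=\{u:\ \|u\|_{L^\infty(0,T;W^{1,r}(S^1))}\le M\},\qquad r>2.
\end{align*}
They consider the Liouville equation of the particle system
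\begin{align*}
d\theta_i=\Big(u_1(t,\theta_i)+\frac{u_2(t,\theta_i)}N\sum_{j=1}^N\sin(\theta_j-\theta_i-\alpha)\Big)dt+\sqrt{2D}\,dB_i
\end{align*}
with initial law $q_0^{\otimes N}$, and the functional $\cJ_N$ obtained by putting its first marginal in place of $q$ in \eqref{cost}. Their Theorem 1.1 states that, for $q_0\in H^1(S^1)$, each $\cJ_N$ has a minimizer in $\mathcal U_M^2$, and that every weak accumulation point of such minimizers minimizes $\cJ$ over $\mathcal U_M^2$. Jung and Kim \cite{JK} obtained the analogous result on spheres, with the same constraint. The constraint supplies the compactness in both works, but nothing in \eqref{cost} enforces it. It has therefore remained unclear whether these minimizers solve the problem of \cite{SBB} or become singular as $M\to\infty$, and whether the optimality conditions are valid. \\

Parabolic regularity alone cannot decide this. The natural class for a drift in one dimension is $L^a_tL^b_\theta$ with $2/a+1/b\le1$, whereas \eqref{cost} only controls $a=b=2$. Singular states of finite cost do exist. For $t_0\in(0,T)$, take $u_2=0$ and
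\begin{align*}
q(t)=\frac1{4\pi}+\frac12e^{D|t-t_0|\Delta}\delta_0,\qquad u_1=2D\,\frac{\partial_\theta q}q\,\mathbf 1_{t<t_0},
\end{align*}
where $e^{t\Delta}$ is the heat semigroup. This solves \eqref{pde} with smooth initial data, and $q\in L^2(Q)$. Also $u_1\in L^2(Q)$, because $\int\log q$ is bounded and has derivative $-D\int(\partial_\theta q/q)^2$ for $t<t_0$. At time $t_0$, half of the population sits at one point. We prove that optimal states never develop such singularities, nor any others.

We work in the largest natural class. A triple $(q,u_1,u_2)\in L^2(Q)^3$ is called \emph{admissible} if $t\mapsto q(t)$ is a weakly continuous curve of probability measures on $[0,T]$ and \eqref{pde} holds in the sense of distributions. We set $\cJ=\infty$ if $q(T)\notin L^2(S^1)$. We do not assume that the controls determine the state. With
\begin{align*}
\kappa=\kappa[q]:=\frac1{\beta_1}+\frac{w[q]^2}{\beta_2},
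\end{align*}
the optimality system reads
\begin{align}\label{os}
\begin{cases}
\partial_tq-D\partial_\theta^2q+\partial_\theta(\kappa q^2\partial_\theta\phi)=0,\\[1mm]
\partial_t\phi+D\partial_\theta^2\phi+\kappa q(\partial_\theta\phi)^2\\
\qquad=\alpha_r(q-z)-\dfrac1{\beta_2}\displaystyle\int_{S^1}\big(w[q](q\partial_\theta\phi)^2\big)(t,\theta')\sin(\theta-\theta'-\alpha)\,d\theta',\\[2mm]
\phi(T)=-\alpha_t(q(T)-z(T)),
\end{cases}
\end{align}
and the corresponding controls are
\begin{align}\label{feedback}
u_1=\frac{q\,\partial_\theta\phi}{\beta_1},\qquad u_2=\frac{w[q]\,q\,\partial_\theta\phi}{\beta_2}.
\end{align}

\begin{theorem}\label{main}
Let $z\in C^\infty([0,T]\times S^1)$ and let $q_0\in L^\infty(S^1)$ be a probability density.
\begin{enumerate}[(i)]
\item The functional $\cJ$ attains its minimum over all admissible triples.
\item Every minimizer $(q,u_1,u_2)$ is smooth on $(0,T]\times S^1$, with $q>0$ there, and satisfies \eqref{os}--\eqref{feedback} for some $\phi\in C^\infty((0,T]\times S^1)$. Moreover, for all $k\in\mathbb N$ and $\delta\in(0,T)$,
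\begin{gather*}
\|\partial_\theta\phi\|_{L^\infty(Q)}\le C,\qquad \|(q,u_1,u_2)\|_{L^\infty(Q)}\le C\|q_0\|_{L^\infty(S^1)},\\
\|(q,u_1,u_2,\phi)\|_{C^k([\delta,T]\times S^1)}\le C_{k,\delta},
\end{gather*}
where the constants depend neither on $q_0$ nor on the minimizer.
\item If $q_0\in W^{1,r}(S^1)$ with $2\le r<\infty$, there is $M_0<\infty$ such that every minimizer satisfies $\|u_i\|_{L^\infty(0,T;W^{1,r}(S^1))}\le M_0$ for $i=1,2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $z$ be smooth, let $q_0\in W^{1,r}(S^1)$ be a probability density with $2<r<\infty$, and fix $M\ge M_0$. Then the minimizers of $\cJ$ over $\mathcal U_M^2$ are exactly the unconstrained minimizers. In particular, every weak accumulation point of minimizers of $\cJ_N$ over $\mathcal U_M^2$ solves the unconstrained problem and is smooth for $t>0$.
\end{corollary}

The argument has three parts. In \textbf{Section 2} we bound smooth solutions of \eqref{os} in terms of their cost alone. The starting point is that $\int q|\partial_\theta\phi-\sqrt{\alpha_r/\kappa}|$ is non-decreasing in time, up to errors which the cost controls. This improves the supercritical $L^2$ bound on the drift to a bound in the scale-invariant space $L^\infty(0,T;L^1)$. The primitive of the drift is then bounded, and a gauge transformation built from it gives maximum principles for both $q$ and $\partial_\theta\phi$. In \textbf{Section 3} we show that every regular competitor is matched or beaten by a smooth solution of \eqref{os}. For this we truncate the mobility $q^2$, which preserves the $L^1$ estimate. In \textbf{Section 4} we exclude the possibility that a singular competitor does better. Since the bound on $\partial_\theta\phi$ is independent of the initial density, the value function of the regular problem is Lipschitz in the Kantorovich distance, and this allows a verification argument along distributional solutions. A separation argument then transfers the regularity to every minimizer. \\

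We now describe related work and the ideas we borrow. Optimal control of Fokker--Planck equations is usually studied with controls that are bounded in space, see for example \cite{FG}. Classical and weak solutions of mean-field type control systems were constructed by Achdou and Lauri\`ere \cite{AL1,AL2}, under boundedness assumptions on the optimal drift or by convex duality. Neither is available here: in terms of the flux $m$, the control cost is $m^2/(2\kappa q^2)$, which is not convex in $(q,m)$. When $u_2$ is absent, this cost is the action of the Kipnis--Marchioro--Presutti model \cite{BGL}. Its logarithmic entropy estimate and its singular trajectories are discussed by Heydecker \cite{Hey}. Bettelheim, Smith and Meerson \cite{BSM} identified its Euler--Lagrange system with the derivative nonlinear Schr\"odinger equation in imaginary time, and our gauge is a real, variable-coefficient version of the transformations known for that equation \cite{WS,HO}. We also use a one-dimensional form of Krylov's estimate for $L^{d+1}$ drifts \cite{Krylov}, Nash's logarithmic bound \cite{Nash}, and time reparametrization to gain regularity at $t=T$, as in \cite{PS}. To our knowledge, the regularity of minimizers is new even when $u_2$ is absent. The proof needs the control $u_1$, which keeps $\kappa$ away from zero, and we do not claim that the minimizer is unique.

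\section{A Priori Estimates for the Optimality System}

Rescaling time and the weights, we assume $D=1$ from now on. Subscripts $t,\theta$ on functions denote derivatives, $\int$ is the integral over $S^1$, $\|\cdot\|_p$ is the $L^p(S^1)$ norm, and $Q_s=(s,T)\times S^1$. We write $w=w[q]$ and $\psi=\phi_\theta$. Constants may always depend on $T$, on the weights and on bounds for finitely many derivatives of $z$. In a solution of \eqref{os} or of \eqref{gs} below, each $q(t)$ is understood to be a probability density. The linear estimates we use are collected in the appendix.

The cost of a solution of \eqref{os} on $[s,T]$ is $I_s(q,\kappa q^2\psi)$, where
\begin{align}\label{I}
I_s(q,m)=\iint_{Q_s}\Big(\frac{m^2}{2\kappa[q]q^2}+\frac{\alpha_r}2(q-z)^2\Big)+\frac{\alpha_t}2\|q(T)-z(T)\|_2^2 .
\end{align}
Our goal in this section is the following estimate.

\begin{proposition}\label{apriori}
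Let $\delta>0$ and $0\le s\le T-2\delta$. Let $(q,\phi)$ be a smooth solution of \eqref{os} on $[s,T]\times S^1$ with $q>0$ and cost at most $E$. Then
\begin{align*}
|\psi|\le C,\qquad C^{-1}\min q(s)\le q\le C\max q(s)\qquad\text{on }\overline{Q_s},
\end{align*}
with $C=C(E,\delta)$. The $C^k$ norms of $q$, $1/q$ and $\phi$ on $\overline{Q_{s+\delta}}$ are at most $C(E,\delta,k)$.
\end{proposition}

For later use we start with a general smooth mobility $\sigma\ge0$ and consider
\begin{align}\label{gs}
\begin{split}
&q_t=q_{\theta\theta}-(\kappa\sigma(q)\psi)_\theta,\qquad
\phi_t+\phi_{\theta\theta}+\tfrac12\sigma'(q)(\kappa\psi^2-\alpha_r)=F,\\
&F=-\alpha_rz-\frac1{\beta_2}\int\big(w\sigma(q)\psi^2\big)(t,\theta')\sin(\theta-\theta'-\alpha)\,d\theta'.
\end{split}
\end{align}
For $\sigma(x)=x^2$ these are the two equations in \eqref{os}. Put
\begin{align*}
\lambda=\sqrt{\alpha_r/\kappa},\qquad\omega=\kappa\lambda,\qquad\xi=\psi-\lambda,\qquad
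\cE(t)=1+\int\sigma(q)(1+\psi^2).
\end{align*}
The shift by $\lambda$ absorbs the tracking term, because $\kappa\psi^2-\alpha_r=(\kappa\xi+2\omega)\xi$. Differentiating the equation for $\phi$, we find
\begin{align}\label{shifted}
q_t=q_{\theta\theta}-\big(\sigma(q)(\kappa\xi+\omega)\big)_\theta,\qquad
\xi_t+\xi_{\theta\theta}+\big(\tfrac12\sigma'(q)(\kappa\xi+2\omega)\xi\big)_\theta=f,
\end{align}
where $f=F_\theta-\lambda_t-\lambda_{\theta\theta}$. The function $w$ and all its $\theta$-derivatives are bounded by one, and
\begin{align}\label{wt}
w_t=-w+\int\cos(\theta'-\theta-\alpha)\big(\kappa\sigma(q)\psi\big)(t,\theta')\,d\theta'.
\end{align}
Hence $\kappa,1/\kappa,\lambda,\omega$ are bounded together with their $\theta$-derivatives, and
\begin{align}\label{coef}
|\kappa_t|+|\lambda_t|+|\omega_t|+|F|+|f|\le C\cE(t),
\end{align}
with constants independent of $\sigma$ and of the solution.

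\begin{lemma}\label{L1}
Every smooth solution of \eqref{gs} on $[t_0,t_1]\times S^1$ satisfies
\begin{align*}
\sup_{t_0\le t\le t_1}\int(1+q(t))|\psi(t)|\le\int(1+q(t_1))|\psi(t_1)|+C\Big(1+\int_{t_0}^{t_1}\cE\,dt\Big),
\end{align*}
where $C$ does not depend on $\sigma$.
\end{lemma}

\begin{proof}
By Kato's inequality, in the sense of distributions,
\begin{align*}
|\xi|_t+|\xi|_{\theta\theta}+\big(\tfrac12\sigma'(q)(\kappa\xi+2\omega)|\xi|\big)_\theta\ge-|f|.
\end{align*}
We test with $1+q$ and use the equation for $q$. The second-order terms cancel. Since $(\xi|\xi|)_\theta=2\xi|\xi|_\theta$, we get
\begin{align*}
\frac d{dt}\int(1+q)|\xi|
&\ge\int\Big(\sigma(q)(\kappa\xi+\omega)|\xi|_\theta+\tfrac12(\sigma(q))_\theta(\kappa\xi+2\omega)|\xi|\Big)-C\cE\\
&=\int\Big(\frac\kappa2\big(\sigma(q)\xi|\xi|\big)_\theta+\omega\big(\sigma(q)|\xi|\big)_\theta\Big)-C\cE\\
&=-\int\sigma(q)\Big(\frac{\kappa_\theta}2\xi|\xi|+\omega_\theta|\xi|\Big)-C\cE\ \ge\ -C\cE .
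\end{align*}
We integrate over $[t,t_1]$ and recall that $\psi-\xi$ is bounded.
\end{proof}

The next lemma turns this critical bound into pointwise bounds.

\begin{lemma}\label{gauge}
Let $(q,\phi)$ be a smooth solution of \eqref{gs} on $[t_0,t_1]\times S^1$ with $\sigma(x)=x^2$ and $q>0$. Assume that
$\int_{t_0}^{t_1}\cE\,dt+\int(1+q(t_1))|\psi(t_1)|\le E$. Then, with $C=C(E)$,
\begin{align*}
C^{-1}\min q(t_0)\le q\le C\max q(t_0),\qquad|\psi|\le C(1+\|\psi(t_1)\|_\infty)\qquad\text{on }[t_0,t_1]\times S^1.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: Integral bounds.} Put $n=q\xi$, $a=\kappa n$ and $b=\omega q$. The functions $q,n,a,b$ are bounded in space-time $L^2$, and Lemma \ref{L1} gives $\|n(t)\|_1+\|\xi(t)\|_1\le C$. By \eqref{shifted}, $q$ solves a Fokker--Planck equation with drift $a+b$. After reversing time, $\xi$ solves one with drift $-(a+2b)$ and source $-f$. Lemma \ref{linear}(i) therefore bounds $q_\theta/(1+q)$ and $\xi$ in space-time $L^2$. Since $|\xi q_\theta|=(|\xi|+|n|)|q_\theta|/(1+q)$, the function
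\begin{align*}
\cE_1(t)=\cE(t)+\int|\xi q_\theta|\qquad\text{satisfies}\qquad\int_{t_0}^{t_1}\cE_1\,dt\le C.
\end{align*}
In this proof, $\cO$ stands for any continuous function with $|\cO|\le C(|n|+q+\cE_1(t))$. Expanding \eqref{shifted} gives
\begin{align}\label{nondiv}
\begin{split}
q_t-q_{\theta\theta}&=-2(a+b)q_\theta-\kappa q^2\xi_\theta+\cO q,\\
\xi_t+\xi_{\theta\theta}&=-2(a+b)\xi_\theta-(\kappa\xi+2\omega)\xi q_\theta+\cO\xi+f.
\end{split}
\end{align}
In each line, the second term on the right obstructs the maximum principle. We remove both terms with a single gauge.

\emph{Step 2: The gauge.} From \eqref{shifted},
\begin{align}\label{neq}
\begin{split}
n_t&=(\xi q_\theta-q\xi_\theta)_\theta-\xi(\kappa nq+\omega q^2)_\theta-q(\kappa n\xi+2\omega n)_\theta+qf\\
&=\big(\xi q_\theta-q\xi_\theta-\tfrac32\kappa n^2-2\omega qn\big)_\theta-\tfrac12\kappa_\theta n^2-\omega_\theta qn+qf.
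\end{split}
\end{align}
Let $\bar g$ be the mean of $g$ over $S^1$, and let $\partial^{-1}g$ be the primitive of $g-\bar g$ with mean zero. Then $\|\partial^{-1}g\|_\infty\le2\|g\|_1$ and $\partial^{-1}g_\theta=g-\bar g$. Define
\begin{align*}
\Gamma=\frac\kappa2\,\partial^{-1}n+\omega\,\partial^{-1}q .
\end{align*}
By Step 1 we have $|\Gamma|\le C$, and
\begin{align*}
\Gamma_\theta=\frac a2+b+r_0\quad\text{with }|r_0|\le C,\qquad
\Gamma_{\theta\theta}=\frac\kappa2(\xi q_\theta+q\xi_\theta)+\omega q_\theta+\cO .
\end{align*}
To compute $\Gamma_t$ we use \eqref{neq} and $q_t=(q_\theta-aq-bq)_\theta$. The means of both fluxes are bounded by $C\cE_1$, because $\int q\xi_\theta=-\int\xi q_\theta$. The last three terms of \eqref{neq} have $L^1(S^1)$ norm at most $C\cE$. The terms containing $\kappa_t$ and $\omega_t$ are controlled by \eqref{coef}. Thus
\begin{align*}
\Gamma_t=\frac\kappa2(\xi q_\theta-q\xi_\theta)+\omega q_\theta-\Big(\frac34a^2+2ab+b^2\Big)+\cO .
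\end{align*}
The last bracket factors as $(\frac a2+b)(\frac{3a}2+b)=\Gamma_\theta^2+a\Gamma_\theta+\cO$. Therefore
\begin{align}\label{Gammaeq}
\begin{split}
\Gamma_t-\Gamma_{\theta\theta}+\Gamma_\theta^2&=-\kappa q\xi_\theta-a\Gamma_\theta+\cO,\\
\Gamma_t+\Gamma_{\theta\theta}+\Gamma_\theta^2&=(\kappa\xi+2\omega)q_\theta-a\Gamma_\theta+\cO .
\end{split}
\end{align}

\emph{Step 3: Maximum principles.} Let $G=qe^{-\Gamma}$, $\tilde G=\xi e^\Gamma$ and $c=2(a+b)-2\Gamma_\theta=a-2r_0$. Note that $(a-c)\Gamma_\theta=\cO$. By \eqref{nondiv} and \eqref{Gammaeq},
\begin{align*}
e^\Gamma(G_t-G_{\theta\theta})&=q_t-q_{\theta\theta}+2\Gamma_\theta q_\theta-q(\Gamma_t-\Gamma_{\theta\theta}+\Gamma_\theta^2)
=-c(q_\theta-q\Gamma_\theta)+\cO q,\\
e^{-\Gamma}(\tilde G_t+\tilde G_{\theta\theta})&=\xi_t+\xi_{\theta\theta}+2\Gamma_\theta\xi_\theta+\xi(\Gamma_t+\Gamma_{\theta\theta}+\Gamma_\theta^2)
=-c(\xi_\theta+\xi\Gamma_\theta)+\cO\xi+f.
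\end{align*}
In other words,
\begin{align*}
G_t-G_{\theta\theta}+cG_\theta=\cO G,\qquad\tilde G_t+\tilde G_{\theta\theta}+c\tilde G_\theta=\cO\tilde G+fe^\Gamma .
\end{align*}
The drift $c$ is bounded in space-time $L^2$. We apply Lemma \ref{linear}(ii) to $G$ and, after reversing time, to $\tilde G$. Since $\Gamma$ and $\lambda$ are bounded, the lemma follows.
\end{proof}

The terminal condition couples the forward and the backward equation without any gain of derivatives, so the usual bootstrap does not reach $t=T$. We get around this with a second change of unknown.

\begin{lemma}\label{higher}
Let $q\in C(\overline{Q_s})$ and $\phi\in W^{2,1}_2(Q_s)$ be smooth on $[s,T)\times S^1$ and solve \eqref{os}. Assume that $E^{-1}\le q\le E$ and $\|q(T)\|_{H^1}+\int_s^T\cE\,dt\le E$. Then $q$ and $\phi$ are smooth up to $t=T$, and for $0<\delta<T-s$ their $C^k$ norms on $\overline{Q_{s+\delta}}$ are at most $C(E,\delta,k)$.
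\end{lemma}

\begin{proof}
Lemma \ref{natural} bounds $\phi$ in $L^\infty(s,T;H^1)\cap L^2(s,T;H^2)$. Hence $\phi$, $\cE$, $F$ and $\kappa_t$ are bounded, and $\psi$ is bounded in $L^6(Q_s)$. The bounds below hold on intervals $[s',T]$, where $s'\in(s,s+\delta)$ increases slightly at each of finitely many steps. By Lemma \ref{heat}(i), $q_\theta$ is bounded in space-time $L^6$.

Put $h=2/\kappa$ and $\phi^*=\phi+h/q$. The first equation of \eqref{os} gives
\begin{align*}
(\partial_t-\partial_\theta^2)\frac1q=\kappa\psi_\theta+\kappa_\theta\psi+2\kappa\psi\frac{q_\theta}q-\frac{2q_\theta^2}{q^3}.
\end{align*}
The term $h\kappa\psi_\theta=2\phi_{\theta\theta}$ reverses the direction of the equation for $\phi$, and we obtain
\begin{align}\label{star}
\phi^*_t-\phi^*_{\theta\theta}=F+\alpha_rq-\kappa q\psi^2+h\kappa_\theta\psi+\frac{4\psi q_\theta}q-\frac{2hq_\theta^2}{q^3}+\frac{h_t-h_{\theta\theta}}q+\frac{2h_\theta q_\theta}{q^2}.
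\end{align}
So $\phi^*$ solves a forward and $\phi$ a backward heat equation, and both sources are at most quadratic in $(q_\theta,\psi)$. The terminal condition becomes
\begin{align*}
\phi^*(T)-\alpha_tz(T)=\frac{h(T)}{q(T)}-\alpha_tq(T).
\end{align*}
The map $x\mapsto h/x-\alpha_tx$ is a diffeomorphism from $(0,\infty)$ onto $\mathbb R$. Thus $q(T)$ and $\phi(T)$ are smooth functions of $\theta$ and $\phi^*(T,\theta)$. Any gain of regularity for $\phi^*$ therefore passes to $\phi(T)$, then to $\phi$ through the backward equation, and finally to $q=h/(\phi^*-\phi)$.

We run this cycle using Lemma \ref{heat}. At first the sources are bounded in $L^3$, so $\phi^*,\phi,q$ are bounded in $L^\infty_tW^{1,p}_\theta$ for all $p<\infty$. The sources are then bounded in every $L^p$, so $\phi^*,\phi,q$ are bounded in the parabolic H\"older space $\mathcal C^{1+\gamma}$, with $\gamma=1/2$. If they are bounded in $\mathcal C^{j+\gamma}$ for some $j\ge1$, then both sources are bounded in $\mathcal C^{j-1+\gamma}$, where we use \eqref{wt} for $h_t$. Schauder's estimate gives bounds in $\mathcal C^{j+1+\gamma}$, and induction completes the proof.
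\end{proof}

\begin{proof}[Proof of Proposition \ref{apriori}]
The bound on the cost gives $\int_s^T\cE\,dt+\|q(T)\|_2\le C$. We first find a good time. Let $p=q_\theta/q$, $v=\kappa q\psi$ and
\begin{align*}
y(t)=-\int\log(2\pi q(t))+\frac12\int_t^T\|v\|_2^2\,d\tau .
\end{align*}
Jensen's inequality gives $y\ge0$. Since $2\pi q(t)$ takes the value one, we also have $y\le C\|p\|_2+C$. Moreover,
\begin{align*}
y'=-\|p\|_2^2+\int vp-\frac12\|v\|_2^2\le-\frac12\|p\|_2^2\le-C^{-1}(y-C)_+^2 .
\end{align*}
It follows that $y(s+\delta/4)\le C$, whatever the value of $y(s)$, and so $\int_{s+\delta/4}^T\|p\|_2^2\,dt\le C$. Choose $t_*\in(s+\delta/4,s+\delta/2)$ with $\|p(t_*)\|_2+\|v(t_*)\|_2\le C$. Then
\begin{align}\label{good}
C^{-1}\le q(t_*)\le C,\qquad\|q_\theta(t_*)\|_2+\|\psi(t_*)\|_2\le C .
\end{align}

Next, \eqref{os} has the Hamiltonian form $q_t=\delta\mathcal H/\delta\phi$, $\phi_t=-\delta\mathcal H/\delta q$, with
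\begin{align*}
\mathcal H=\int\Big(\frac12\kappa[q]q^2\psi^2-\psi q_\theta-\frac{\alpha_r}2(q-z)^2\Big).
\end{align*}
Hence $\frac d{dt}\mathcal H=\alpha_r\int(q-z)z_t$ is bounded, and \eqref{good} yields $\mathcal H(T)\le C$. On the other hand, the terminal condition gives
\begin{align*}
\mathcal H(T)\ge\alpha_t\int(q_\theta(T)-z_\theta(T))q_\theta(T)-C .
\end{align*}
We conclude that $\|q(T)\|_{H^1}+\|\psi(T)\|_2\le C$.

Lemma \ref{gauge} on $[t_*,T]$ now gives $C^{-1}\le q\le C$ on this interval. Lemma \ref{higher} gives the $C^k$ bounds, and in particular $\|\psi(T)\|_\infty\le C$. The remaining assertions follow from Lemma \ref{gauge} on $[s,T]$.
\end{proof}

\section{Optimal Control Problem for Regular Competitors}

Let $\cP$ be the set of smooth, strictly positive probability densities. For $s\in[0,T)$ and $\mu\in\cP$, we call $(q,m)$ a \emph{regular pair} from $(s,\mu)$ if $m\in L^4(Q_s)$,
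\begin{align}\label{flux}
q_t=q_{\theta\theta}-m_\theta,\qquad q(s)=\mu,
\end{align}
and $\min q>0$. By Lemma \ref{heat}(i), the affine map $m\mapsto q$ defined by \eqref{flux} is compact from $L^4(Q_s)$ to $C(\overline{Q_s})$, and
\begin{align}\label{maxreg}
\|q_\theta\|_{L^4(Q_s)}\le C(\|\mu\|_{C^1}+\|m\|_{L^4(Q_s)}).
\end{align}

We record a formula for first variations. Consider a functional $\iint_{Q_s}L+\frac{\alpha_t}2\|q(T)-z(T)\|_2^2$ of $(q,m)$, and a direction $(\eta,j)$ with $\eta_t=\eta_{\theta\theta}-j_\theta$. Suppose that $\phi\in W^{2,1}_2(Q_s)$ solves
\begin{align}\label{adjoint}
\phi_t+\phi_{\theta\theta}=\frac{\delta}{\delta q}\int L,\qquad\phi(T)=-\alpha_t(q(T)-z(T)).
\end{align}
Then integration by parts shows that the first variation equals
\begin{align}\label{variation}
\iint_{Q_s}(\partial_mL-\phi_\theta)j-\int\eta(s)\phi(s).
\end{align}
For the functional $I_s$ and $m=\kappa q^2\phi_\theta$, \eqref{adjoint} is the backward problem in \eqref{os}.

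\begin{proposition}\label{construct}
Let $(\hat q,\hat m)$ be a regular pair from $(s,\mu)$. Then \eqref{os} has a smooth solution $(q,\phi)$ on $[s,T]\times S^1$ with $q>0$ and $q(s)=\mu$, whose cost is at most $I_s(\hat q,\hat m)$.
\end{proposition}

The proof uses two parameters. We truncate the mobility at a level $R$, and we regularize the truncated problem with a small $\varepsilon$. After letting $\varepsilon\to0$, we use Section 2 to show that the level $R$ is never reached.

\begin{proof}
Here $C$ may depend on $s$, $\mu$ and $(\hat q,\hat m)$, but not on $R$ or $\varepsilon$.

\emph{Step 1: The regularized problem.} Fix a smooth even function $\chi$ with $0\le\chi(x)\le x^2$, which equals $x^2$ for $|x|\le1$ and is constant for $|x|\ge2$. For $R>1+\max\hat q$ and $\varepsilon\in(0,1)$, put
\begin{align*}
\sigma(x)=R^2\chi(x/R),\qquad\sigma_\varepsilon=\sigma+\varepsilon .
\end{align*}
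In Steps 1--3 we set $\kappa=\beta_1^{-1}+\beta_2^{-1}\chi(w[q])$, which agrees with the earlier definition when $q$ is a probability density. We minimize
\begin{align*}
I^\varepsilon(m)=\iint_{Q_s}\Big(\frac{m^2}{2\kappa\sigma_\varepsilon(q)}+\frac\varepsilon4m^4+\frac{\alpha_r}2\big(\sigma(q)-2qz+z^2\big)\Big)+\frac{\alpha_t}2\|q(T)-z(T)\|_2^2
\end{align*}
over $m\in L^4(Q_s)$. Here $q$ solves \eqref{flux} and may change sign. The only term that can be negative is affine in $m$, so $I^\varepsilon$ is coercive. It is weakly lower semicontinuous because $m\mapsto q$ is compact. Let $m$ be a minimizer. Then
\begin{align}\label{compare}
I^\varepsilon(m)\le I^\varepsilon(\hat m)\le I_s(\hat q,\hat m)+C\varepsilon .
\end{align}

Define $S\ge0$ by $S''=1/\sigma_\varepsilon$ and $S(1)=S'(1)=0$, and let $X=\iint m^2/\sigma_\varepsilon(q)$. We have $S(\mu)\le\mu-1-\log\mu$. Testing \eqref{flux} with $S'(q)$ gives
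\begin{align*}
\sup_t\int S(q)+\iint\frac{q_\theta^2}{\sigma_\varepsilon(q)}\le C(1+X).
\end{align*}
Since $-S'(0)=\int_0^1(x^2+\varepsilon)^{-1}dx\ge1/(2\sqrt\varepsilon)$, the negative part of $q$ satisfies $q_-\le2\sqrt\varepsilon\,S(q)$. Hence
\begin{align}\label{negative}
\|q(t)\|_1=1+2\int q_-(t)\le1+C\sqrt\varepsilon\,(1+X).
\end{align}
For small $\varepsilon$ the term $\iint qz$ can therefore be absorbed in \eqref{compare}, and we obtain
\begin{align}\label{energy}
\iint_{Q_s}\Big(\frac{m^2+q_\theta^2}{\sigma_\varepsilon(q)}+\sigma(q)+\varepsilon m^4\Big)+\sup_t\|q(t)\|_1+\|q(T)\|_2\le C .
\end{align}

\emph{Step 2: The final state.} We compare with a competitor which follows the same path faster and then diffuses freely for a short time $\tau$. Let $\ell=(T-s)/(T-s-\tau)$. For $s\le t\le T-\tau$, put
\begin{align*}
\tilde q(t)=q(s+\ell(t-s)),\qquad\tilde m(t)=\big(\ell m-(\ell-1)q_\theta\big)(s+\ell(t-s)).
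\end{align*}
For $t>T-\tau$, put $\tilde m(t)=0$ and $\tilde q(t)=e^{(t-T+\tau)\Delta}q(T)$. This pair solves \eqref{flux}, and $\ell-1\le C\tau$.

Each space-time integral in $I^\varepsilon$ increases by at most $C\tau$. For the first one this follows from \eqref{energy}, and for the quartic one from \eqref{energy} and \eqref{maxreg}. For the term $\sigma(q)$ we use $\int\sigma(\tilde q)\le\|q(T)\|_2^2$ on $[T-\tau,T]$. For the term $qz$ we use the $L^1$ bound on $q$ and the smoothness of $z$. The terminal cost changes by
\begin{align*}
\frac{\alpha_t}2\big(\|e^{\tau\Delta}q(T)\|_2^2-\|q(T)\|_2^2\big)-\alpha_t\int q(T)\big(e^{\tau\Delta}z(T)-z(T)\big),
\end{align*}
and the last integral is $O(\tau)$. Minimality thus gives $\|q(T)\|_2^2-\|e^{\tau\Delta}q(T)\|_2^2\le C\tau$. Dividing by $\tau$ and applying Fatou's lemma to the Fourier series, we find
\begin{align}\label{terminal}
\|q(T)\|_{H^1}\le C .
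\end{align}

\emph{Step 3: The limit $\varepsilon\to0$.} Let $y=m/(\kappa\sigma_\varepsilon(q))$. The equation in \eqref{adjoint} for $I^\varepsilon$ reads
\begin{gather*}
\phi_t+\phi_{\theta\theta}+\tfrac12\sigma'(q)(\kappa y^2-\alpha_r)=F^\varepsilon,\\
F^\varepsilon=-\alpha_rz-\frac1{2\beta_2}\int\big(\chi'(w)\sigma_\varepsilon(q)y^2\big)(t,\theta')\sin(\theta-\theta'-\alpha)\,d\theta'.
\end{gather*}
The sources lie in $L^2(Q_s)$ and the terminal datum lies in $H^1$, so there is a solution $\phi\in W^{2,1}_2(Q_s)$. By \eqref{variation} and minimality,
\begin{align}\label{EL}
\phi_\theta=y+\varepsilon m^3 .
\end{align}
As $y$ and $m$ have the same sign, $|y|\le|\phi_\theta|$. By \eqref{energy}, $F^\varepsilon$ is bounded in $L^1(s,T;C^2)$. Since $\sigma'$ is bounded, Lemma \ref{natural} applies with a constant depending on $R$ but not on $\varepsilon$. For fixed $R$, the functions $\phi_\theta,y,m$ are therefore bounded in $L^6(Q_s)$, and the equation then bounds $\phi$ in $W^{2,1}_2(Q_s)$.

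Along a sequence $\varepsilon\to0$, the functions $q$ and $\phi$ converge uniformly and $\phi_\theta$ converges in $L^2(Q_s)$. By \eqref{EL}, $y$ has the same $L^2$ limit as $\phi_\theta$. From now on $(q,\phi)$ denotes the limit. By \eqref{negative}, each $q(t)$ is a probability density, so that $|w|\le1$, $\chi(w)=w^2$ and $\chi'(w)=2w$. Thus $(q,\phi)$ solves \eqref{gs} with $q(s)=\mu$ and with the terminal condition of \eqref{os}. From \eqref{compare}, \eqref{energy} and \eqref{terminal} we get
\begin{gather}
\int_s^T\cE\,dt+\|q(T)\|_{H^1}\le C,\label{limitbound}\\
\iint_{Q_s}\Big(\frac\kappa2\sigma(q)\psi^2+\frac{\alpha_r}2\big(\sigma(q)-2qz+z^2\big)\Big)+\frac{\alpha_t}2\|q(T)-z(T)\|_2^2\le I_s(\hat q,\hat m).\label{limitcost}
\end{gather}

\emph{Step 4: Removal of the truncation.} The solution is smooth on $[s,T)\times S^1$ by Lemma \ref{heat}. Indeed, the source in the equation for $\phi$ lies in $L^3$, so away from $t=T$ we have $\psi\in L^p$ for all $p<\infty$. This gives $q,\psi\in\mathcal C^\gamma$ there. If $q,\psi\in\mathcal C^{j+\gamma}$ away from $t=T$, then Schauder's estimate for the two equations gives $q,\psi\in\mathcal C^{j+1+\gamma}$. Moreover, $q$ solves a linear Fokker--Planck equation with the smooth drift $\kappa\psi\sigma(q)/q$, so $q>0$ for $t<T$.

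Since $\psi\in C([s,T];L^2)$ and $q$ is continuous, we may let $t_1\uparrow T$ in Lemma \ref{L1}. With \eqref{limitbound} and the terminal condition, this yields
\begin{align*}
\sup_{s\le t\le T}\int(1+q)|\psi|\le C .
\end{align*}
Suppose that $t_1<T$ and that $q\le R$ on $[s,t_1]\times S^1$. On this set $\sigma(q)=q^2$ and $\sigma'(q)=2q$. Lemma \ref{gauge} gives $C_0^{-1}\le q\le C_0$ there, with $C_0$ independent of $R$ and $t_1$. We now fix $R>C_0$. By continuity, $q$ cannot reach the level $R$, and so $C_0^{-1}\le q\le C_0$ on $\overline{Q_s}$. Hence $(q,\phi)$ solves \eqref{os}. It is smooth up to $t=T$ by Lemma \ref{higher}, and \eqref{limitcost} is the required bound on its cost.
\end{proof}

\section{Proof of the Main Result}

For $s\in[0,T)$ and $\mu\in\cP$, let $V(s,\mu)$ be the infimum of $I_s$ over the regular pairs from $(s,\mu)$. Taking $m=0$ and using $\|e^{t\Delta}\mu\|_2^2\le C(1+t^{-1/2})$, we see that
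\begin{align}\label{Vbound}
V(s,\mu)\le C\big(1+(T-s)^{-1/2}\big)\qquad\text{uniformly in }\mu .
\end{align}
We use the Kantorovich distance $d(\mu,\nu)=\sup\{\int\zeta\,d(\mu-\nu):\|\zeta_\theta\|_\infty\le1\}$, which metrizes weak convergence.

\begin{lemma}\label{lipschitz}
For every $\delta\in(0,T)$ there is $L_\delta$ such that
\begin{align*}
|V(s,\mu)-V(s,\nu)|\le L_\delta\,d(\mu,\nu)\qquad\text{for all }s\le T-\delta\text{ and }\mu,\nu\in\cP .
\end{align*}
\end{lemma}

\begin{proof}
Let $\mu^x=(1-x)\mu+x\nu$ for $x\in[0,1]$, and let $\varepsilon\in(0,1)$. By Proposition \ref{construct}, there is a smooth solution $(q,\phi)$ of \eqref{os} with $q(s)=\mu^x$ and cost at most $V(s,\mu^x)+\varepsilon$. By \eqref{Vbound} and Proposition \ref{apriori}, we have $|\psi|\le L_\delta$ with $L_\delta$ independent of $s,\mu,\nu,x,\varepsilon$. In addition, $q$ lies between two positive constants which do not depend on $x$ or $\varepsilon$.

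Let $m=\kappa q^2\psi$ and $\eta(t)=e^{(t-s)\Delta}(\nu-\mu)$. There are $h_0,K>0$, independent of $x$ and $\varepsilon$, such that for $0\le h\le h_0$ the pair $(q+h\eta,m)$ is regular and $|\frac{d^2}{dh^2}I_s(q+h\eta,m)|\le K$. By \eqref{variation}, the first derivative at $h=0$ is $-\int(\nu-\mu)\phi(s)\le L_\delta\,d(\mu,\nu)$. Letting $\varepsilon\to0$, we get
\begin{align*}
V(s,\mu^{x+h})\le V(s,\mu^x)+hL_\delta\,d(\mu,\nu)+Kh^2\qquad\text{if }x+h\le1 .
\end{align*}
We sum over a partition of $[0,1]$, let its mesh tend to zero, and exchange $\mu$ and $\nu$.
\end{proof}

In particular, $V(0,\cdot)$ extends to a weakly continuous function $\overline V$ on all probability measures. The next lemma shows that singular competitors cannot go below this value.

\begin{lemma}\label{verification}
Every admissible triple satisfies $\cJ(q,u_1,u_2)\ge\overline V(q_0)$.
\end{lemma}

\begin{proof}
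We may assume that $q(T)\in L^2$. The drift $b=u_1+u_2w[q]$ lies in $L^2(Q)$. By the Cauchy--Schwarz inequality,
\begin{align}\label{CS}
\frac{b^2}{\kappa}\le\beta_1u_1^2+\beta_2u_2^2,\qquad\text{with equality if and only if }u_1=\frac b{\beta_1\kappa},\ u_2=\frac{wb}{\beta_2\kappa}.
\end{align}
For $t>T$ we set $b(t)=0$ and $q(t)=e^{(t-T)\Delta}q(T)$. Then $q_t=q_{\theta\theta}-(bq)_\theta$ holds for all positive times.

Fix $\delta\in(0,T)$, and let $\vartheta^\varepsilon$ be a non-negative mollifier supported in $(0,\varepsilon)$. We shift and smooth a function $g$ by
\begin{align*}
g^\varepsilon(t)=\int_0^\varepsilon\vartheta^\varepsilon(\tau)\,e^{\varepsilon\Delta}g(t+\delta+\tau)\,d\tau,\qquad0\le t\le T.
\end{align*}
Put $\rho=q^\varepsilon$, $c=b^\varepsilon$ and $j=(bq)^\varepsilon-c\rho$. These functions are smooth, $\rho(t)\in\cP$, and
\begin{align*}
\rho_t=\rho_{\theta\theta}-(c\rho+j)_\theta,\qquad c=j=0\ \text{ for }t\ge T-\delta .
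\end{align*}
Since $b$ and $q$ are square integrable, $j\to0$ in $L^1(Q)$ as $\varepsilon\to0$.

Divide $[0,T-\delta]$ into intervals $[s,s+\tau]$ of equal length. On each of them, let $\tilde\rho$ solve $\tilde\rho_t=\tilde\rho_{\theta\theta}-(c\rho)_\theta$ with $\tilde\rho(s)=\rho(s)$. For fixed $\varepsilon$ and $\delta$ we have $\tilde\rho-\rho=O(\tau)$ uniformly, so $\tilde\rho$ is positive for small $\tau$. The heat semigroup does not increase Lipschitz constants, so Duhamel's formula gives
\begin{align*}
d\big(\tilde\rho(s+\tau),\rho(s+\tau)\big)\le\int_s^{s+\tau}\|j\|_1\,dt .
\end{align*}
The pair $(\tilde\rho,c\rho)$, followed by any regular pair from $(s+\tau,\tilde\rho(s+\tau))$, is a regular pair from $(s,\rho(s))$. Together with Lemma \ref{lipschitz}, this shows that
\begin{align*}
V(s,\rho(s))-V(s+\tau,\rho(s+\tau))\le\int_s^{s+\tau}\!\!\int\Big(\frac{c^2}{2\kappa[\rho]}+\frac{\alpha_r}2(\rho-z)^2+L_\delta|j|\Big)+O(\tau^2).
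\end{align*}
We sum these inequalities, use the pair $(\rho,0)$ on $[T-\delta,T]$, and let $\tau\to0$. The result is
\begin{align*}
V(0,\rho(0))\le\iint_Q\Big(\frac{c^2}{2\kappa[\rho]}+\frac{\alpha_r}2(\rho-z)^2\Big)+\frac{\alpha_t}2\|\rho(T)-z(T)\|_2^2+L_\delta\|j\|_{L^1(Q)} .
\end{align*}
Now let first $\varepsilon\to0$, which removes the last term, and then $\delta\to0$. In this iterated limit, $\rho\to q$ and $c\to b$ in $L^2(Q)$, $\kappa[\rho]\to\kappa[q]$ uniformly, $\rho(T)\to q(T)$ in $L^2(S^1)$, and $\rho(0)\to q_0$ weakly. The lemma follows from \eqref{CS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: A regular minimizer.} Let $\mu^n=e^{\Delta/n}q_0\in\cP$. By Proposition \ref{construct}, there are smooth solutions $(q^n,\phi^n)$ of \eqref{os} with $q^n(0)=\mu^n$ and cost at most $V(0,\mu^n)+1/n$. By \eqref{Vbound} and Proposition \ref{apriori},
\begin{align}\label{final}
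|\phi^n_\theta|\le C,\quad q^n\le C\|q_0\|_\infty\quad\text{on }Q,\qquad\|(q^n,1/q^n,\phi^n)\|_{C^k(\overline{Q_\delta})}\le C_{k,\delta},
\end{align}
with constants independent of $n$ and $q_0$. A subsequence converges with all derivatives, locally uniformly on $(0,T]\times S^1$, to a solution $(q,\phi)$ of \eqref{os} which obeys the same bounds. Define $u_1,u_2$ by \eqref{feedback}. Bounded convergence in the weak formulation and in the cost shows that $(q,u_1,u_2)$ is admissible with initial datum $q_0$, and that $\cJ(q,u_1,u_2)\le\overline V(q_0)$. By Lemma \ref{verification} it is a minimizer. This proves (i).

\emph{Step 2: Every optimal state is regular.} We write $\cJ^z$ to display the target. Fix $k$ and $\delta$. The constants in \eqref{final} can be chosen uniformly for all smooth targets in a $C^l$ neighborhood of $z$, where $l$ depends on $k$. With these constants, let $\mathcal K$ be the set of $g\in L^2(Q)$ such that
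\begin{align*}
0\le g\le C\|q_0\|_\infty\ \text{ on }Q,\qquad g\ge C_{k,\delta}^{-1}\ \text{ on }Q_\delta,\qquad\|g\|_{W^{k,\infty}(Q_\delta)}\le C_{k,\delta}.
\end{align*}
This set is convex, closed and bounded in $L^2(Q)$.

Let $(q,u_1,u_2)$ be any minimizer of $\cJ^z$, and suppose that $q\notin\mathcal K$. By the Hahn--Banach theorem and density, there is $\zeta\in C_c^\infty(Q)$ with $\iint\zeta q>\sup_{g\in\mathcal K}\iint\zeta g$. For small $h>0$, Step 1 provides a minimizer $(\tilde q,\tilde u_1,\tilde u_2)$ of $\cJ^{z+h\zeta}$ with $\tilde q\in\mathcal K$. However,
\begin{align*}
&\cJ^{z+h\zeta}(\tilde q,\tilde u_1,\tilde u_2)-\cJ^{z+h\zeta}(q,u_1,u_2)\\
&\qquad=\cJ^z(\tilde q,\tilde u_1,\tilde u_2)-\cJ^z(q,u_1,u_2)+h\alpha_r\iint_Q\zeta(q-\tilde q)>0,
\end{align*}
which is a contradiction. Since $k$ and $\delta$ are arbitrary, $q$ is smooth and positive on $(0,T]\times S^1$, and $q\le C\|q_0\|_\infty$.

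\emph{Step 3: The optimality system.} Let $m=q(u_1+u_2w)$. By minimality, equality holds in \eqref{CS} almost everywhere, so $\cJ=I_0(q,m)$. Take $j\in C_c^\infty(Q)$ and solve $\eta_t=\eta_{\theta\theta}-j_\theta$ with $\eta(0)=0$. Then $\eta$ vanishes for small times. For small $|h|$, the formulas in \eqref{CS} turn $(q+h\eta,m+hj)$ into an admissible triple of cost $I_0(q+h\eta,m+hj)$. Hence the first variation of $I_0$ in the direction $(\eta,j)$ vanishes.

If $j$ depends only on $t$, then $\eta=0$, and we obtain $\int m/(\kappa q^2)=0$ for almost every $t$. Together with $m_\theta=q_{\theta\theta}-q_t$, this determines $m$ and shows that it is smooth on $(0,T]\times S^1$. Define $\phi$ on this set by the linear problem \eqref{adjoint} for $I_0$. It is smooth, and \eqref{variation} for general $j$ gives $\phi_\theta=m/(\kappa q^2)$. Thus \eqref{os} and \eqref{feedback} hold. The minimal cost is bounded independently of $q_0$ by \eqref{Vbound}. Proposition \ref{apriori} on $[s,T]$, with $s\downarrow0$, gives the remaining bounds in (ii).

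\emph{Step 4: Sobolev bounds up to $t=0$.} Let $q_0\in W^{1,r}$. All bounds in this step are uniform over the minimizers. By (ii), both $m=\kappa q^2\psi$ and $g=F-q(\kappa\psi^2-\alpha_r)$ are bounded, and $\phi(T)$ is bounded in $C^2$. We have
\begin{align*}
q_t-q_{\theta\theta}=-m_\theta,\qquad\psi_t+\psi_{\theta\theta}=g_\theta .
\end{align*}
By Lemma \ref{heat}(i), $q_\theta-e^{t\Delta}\partial_\theta q_0$ and $\psi_\theta$ are bounded in $L^p(Q)$ for all $p<\infty$. Since $|m_\theta|+|g_\theta|\le C(1+|q_\theta|+|\psi_\theta|)$, both right-hand sides are bounded in $L^4(0,T;L^r)$. Lemma \ref{heat}(ii) then bounds $q_\theta$ and $\psi_\theta$ in $L^\infty(0,T;L^r)$. In view of \eqref{feedback}, this proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Each pair of controls in $\mathcal U_M^2$, together with its unique state, is an admissible triple. By Theorem \ref{main}(iii), all unconstrained optimal controls lie in $\mathcal U_M^2$. The two problems therefore have the same minimal value and the same minimizers. The last assertion follows from \cite[Theorem 1.1]{CWZ} and Theorem \ref{main}(ii).
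\end{proof}

\appendix
\section{Appendix}

We denote by $W^{2,1}_p$ the parabolic Sobolev spaces. For $j\ge0$ and $0<\gamma<1$, $\mathcal C^{j+\gamma}$ is the H\"older space of order $j+\gamma$ in $\theta$ and $(j+\gamma)/2$ in $t$. Let $\cD g(t)=\int_s^te^{(t-\tau)\Delta}g(\tau)\,d\tau$, so that \eqref{flux} is solved by $q=e^{(t-s)\Delta}\mu-\partial_\theta\cD m$. Backward equations are treated by reversing time.

\begin{lemma}\label{heat}
The following statements hold on $Q_s$.
\begin{enumerate}[(i)]
\item The operator $\cD$ is bounded from $L^p$ to $W^{2,1}_p$ for $1<p<\infty$, and from $\mathcal C^{j+\gamma}$ to $\mathcal C^{j+2+\gamma}$. For $3<p<\infty$, $W^{2,1}_p$ embeds in $\mathcal C^{2-3/p}$.
\item For $2\le r<\infty$, the operator $\partial_\theta\cD$ is bounded from each of $L^3(Q_s)$ and $L^4(s,T;L^r)$ to $L^\infty(s,T;L^r)$.
\item The space $W^{2,1}_2$ embeds in $C([s,T];H^1)$, and compactly in $C(\overline{Q_s})$ and in $L^2(s,T;H^1)$. Moreover, $L^\infty(s,T;L^2)\cap L^2(s,T;H^1)$ embeds in $L^6(Q_s)$.
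\end{enumerate}
\end{lemma}

Parts (i) and (iii) are classical, see \cite[Chapters II and IV]{LSU}. Part (ii) follows from H\"older's inequality in time and the bound $\|\partial_\theta e^{t\Delta}g\|_r\le Ct^{-\frac12-\frac12(\frac1p-\frac1r)}\|g\|_p$ for $p\le r$.

The next lemma is an estimate of Krylov type \cite{Krylov}. On the circle it has a short proof.

\begin{lemma}\label{linear}
Let $c$ be smooth on $[t_0,t_1]\times S^1$, with $t_1-t_0\le T$ and $\|c\|_{L^2_{t,\theta}}\le E$. The following estimates hold for smooth solutions, with $C=C(E,T)$.
\begin{enumerate}[(i)]
\item If $\rho_t=\rho_{\theta\theta}-(c\rho)_\theta+f$, then $\|\rho\|_{L^2_{t,\theta}}\le C(\|\rho(t_0)\|_1+\|f\|_{L^1_{t,\theta}})$. If $f=0$ and $\rho(t_0)$ is a probability density, then also $\|\rho_\theta/(1+\rho)\|_{L^2_{t,\theta}}\le C$.
\item Let $G_t-G_{\theta\theta}+cG_\theta=AG+f$, where $|A|\le A_1(t,\theta)+A_2(t)$ and $\|A_1\|_{L^2_{t,\theta}}+\|A_2\|_{L^1_t}\le E$. Then $|G|\le C(\|G(t_0)\|_\infty+\|f\|_{L^1_tL^\infty_\theta})$. If $f=0$ and $G>0$, then also $G\ge C^{-1}\min G(t_0)$.
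\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose first that $f=0$ and that $\rho$ is a probability density. With $p=\rho_\theta/(1+\rho)$,
\begin{align*}
\frac d{dt}\int\log(1+\rho)=\int p^2-\int\frac\rho{1+\rho}\,cp\ge\frac12\|p\|_2^2-\frac12\|c\|_2^2 .
\end{align*}
Since $0\le\int\log(1+\rho)\le1$, we get $\iint p^2\le2+E^2$. From $(\sqrt{1+\rho})_\theta=\frac12\sqrt{1+\rho}\,p$ and the Cauchy--Schwarz inequality, we obtain $\|\rho\|_2^2\le\|\rho\|_\infty\le C(1+\|p\|_2^2)$. This proves the $L^2$ bound in this case. The general case follows by splitting the data into positive and negative parts, approximation, Duhamel's formula and Minkowski's inequality.

(ii) Let $t_0\le t'<t''\le t_1$, and solve $-\rho_t=\rho_{\theta\theta}+(c\rho)_\theta$ backward from an arbitrary smooth probability density $\rho(t'')$. Then $\frac d{dt}\int G\rho=\int(AG+f)\rho$, and $\|\rho\|_{L^2_{t,\theta}}\le C$ by (i). Taking norms and suprema over $(t',t'')\times S^1$, we deduce
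\begin{align*}
\|G(t'')\|_\infty\le\|G(t')\|_\infty+\big(C\|A_1\|_{L^2_{t,\theta}}+\|A_2\|_{L^1_t}\big)\sup|G|+\|f\|_{L^1_tL^\infty_\theta}.
\end{align*}
We divide $[t_0,t_1]$ into at most $C$ intervals on each of which the bracket is at most $1/2$, and iterate. For the lower bound, note that $Y=\log G$ satisfies $Y_t-Y_{\theta\theta}+cY_\theta=Y_\theta^2+A\ge A$. Testing with the same $\rho$ gives $\min Y(t'')\ge\min Y(t_0)-C$.
\end{proof}

\begin{lemma}\label{natural}
Let $\phi\in W^{2,1}_2(Q_s)$ and $F\in L^2(Q_s)$ satisfy
\begin{align*}
|\phi_t+\phi_{\theta\theta}-F|\le K(1+\phi_\theta^2),\qquad\|F\|_{L^1(s,T;C^2)}+\|\phi(T)\|_{H^1}\le K .
\end{align*}
Then $\|\phi\|_{L^\infty(s,T;H^1)}+\|\phi\|_{L^2(s,T;H^2)}\le C(K,T)$.
\end{lemma}

\begin{proof}
The solution of $\zeta_t+\zeta_{\theta\theta}=F$, $\zeta(T)=0$, is bounded in $L^\infty(s,T;C^2)$. It is therefore enough to estimate $v=\phi-\zeta$, which satisfies $|v_t+v_{\theta\theta}|\le K'(1+v_\theta^2)$ with $K'=K'(K)$. We have $(\partial_t+\partial_\theta^2)e^{\pm K'v}\ge-K'^2e^{\pm K'v}$, so $|v|\le C$ by the maximum principle.

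We now use \cite[Chapter V, Theorem 1.1]{LSU}. For a bounded weak solution of the heat equation whose source is bounded by $K'(1+v_\theta^2)$, it gives a H\"older bound up to the initial time which depends only on $K'$, on $\sup|v|$ and on a H\"older bound for the initial datum. We reverse time and note that $v(T)$ is bounded in $C^{1/2}(S^1)$. Hence $\|v\|_{\mathcal C^\gamma}\le C$ for some $\gamma=\gamma(K,T)>0$.

Integration by parts gives $\|g_\theta\|_4^4\le9\|g\|_\infty^2\|g_{\theta\theta}\|_2^2$ for $g\in H^2(S^1)$. Applying this to $g=v(t)-e^{h\Delta}v(t)$, we get
\begin{align*}
\|v_\theta(t)\|_4^4\le Ch^\gamma\|v_{\theta\theta}(t)\|_2^2+C_h\qquad\text{for all }h\in(0,1).
\end{align*}
Finally,
\begin{align*}
-\frac d{dt}\|v_\theta\|_2^2+\|v_{\theta\theta}\|_2^2\le\|v_t+v_{\theta\theta}\|_2^2\le C(1+\|v_\theta\|_4^4).
\end{align*}
We choose $h$ small, absorb the second derivative, and integrate in time.
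\end{proof}

\end{document}
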